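# Soft-IntroVAE with a Bounded Gaussian Decoder: Singular Equilibria and a Sharp Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Soft-IntroVAE game has an equilibrium that minimizes the KL divergence from the data plus $\gamma$ times an entropy, and its analysis relies on this minimizer being close to the data when $\gamma$ is small. We determine how close the generated images, that is, the decoder means, can be. We work in a fixed dimension, with an unrestricted encoder and a unit-variance Gaussian decoder whose means lie in a convex body. The data are a clean law with bounded density on that body plus the decoder's noise, so that recovery is exact at $\gamma=0$.

For every $\gamma>0$, every pure equilibrium with exact inference generates only a null set of images. Put $\Lambda=\log(1/\gamma)/\log\log(1/\gamma)$. As $\gamma\to0$, every pure equilibrium is at Wasserstein distance $\Omega(1/\Lambda)$ from the clean law, and this rate is attained. In one dimension, the entropy-regularized equilibrium generates $(1+o(1))\Lambda$ points. Finally, we locate the accuracy at which these effects appear. The best $\gamma^a$-approximate equilibrium has error $\gamma^{(4-a)/2+o(1)}$ for $2<a<4$, and error $\Theta(1/\Lambda)$ for $a>4$.

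## 1. Introduction

An introspective variational autoencoder [7] is a VAE [9] whose encoder also serves as a discriminator. Daniel and Tamar [4] introduced Soft-IntroVAE (S-IntroVAE), in which both players are scored through the evidence lower bound (ELBO). They proved that a minimizer of
$$KL(p_{data}\Vert p_d)+\gamma H(p_d),$$
paired with its true posterior, is a Nash equilibrium provided that it is close enough to the data. They then showed that a small $\gamma>0$ secures this closeness. Their proofs are written for discrete data, and their experiments suggest that the entropy term sharpens the generated distribution without losing parts of it.

A natural strengthening would say that the generated images are an $O(\gamma)$ perturbation of the true ones, or at least that some equilibrium has this property. The question concerns the Gaussian decoder behind the usual squared-error loss. Its means are what a user sees, whereas the theorem of [4] describes the means with noise added.

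We show that this strengthening fails, even with infinite data and a correctly specified model. The noisy density does move by only $O(\gamma)$. The law of the means, however, becomes singular, and it returns to the truth at a logarithmic rate that no choice of pure equilibrium can improve.

The cause is the logarithm in the entropy. A nondegenerate Gaussian mixture with bounded means has complex zeros. Around such a zero the likelihood ratio is single-valued and the log-density is not, so the two forces acting on the decoder cannot cancel on an open set. A residue computation measures this failure accurately enough to give sharp exponents and constants.

In the setting of the abstract, our contributions are: (1) singularity of all pure equilibria with exact inference, for every $\gamma>0$; (2) matching bounds on the best Wasserstein error of a pure equilibrium as $\gamma\to0$; (3) the asymptotic number of points generated by the equilibrium of [4] in one dimension; and (4) the trade-off between equilibrium accuracy and generation error, with a transition at accuracy $\gamma^4$.

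## 2. Related Work

The closest results are those of [4] and of Athanasiadis, Lindsten and Felsberg [1]. The latter correct the closeness assumption outside the support of the data, compute the encoder's best response without that assumption, and extend the equilibrium theorem to learned priors. Both equilibrium theorems exhibit one solution of the game. We are not aware of an earlier lower bound that holds over all equilibria.

Our methods draw on a second line of work. Analyticity arguments for discreteness go back to Smith [15] in channel coding and Rose [14] in rate-distortion theory. Dytso et al. [5] and Polyanskiy and Wu [13] made such arguments quantitative by counting the zeros of an entire function. In particular, [13] proves that the nonparametric maximum likelihood estimator of a univariate subgaussian Gaussian mixture has $O(\log N)$ atoms from $N$ samples. Han, Shen and Wu [6] and Jiang [8] give recent multivariate results, the latter for a reweighted estimator. We borrow the zero counting from [5, 13], the first-order condition from Lindsay [10], and moment comparison from Wu and Yang [17] (see also [11]).

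Our problem involves no sample, and its objective is not convex in general. Moreover, the function whose zeros must be counted vanishes identically at the $\gamma=0$ optimum. The new step is a lower bound on that function (Lemma 6). It is what lets the upper and lower counts agree in their leading constant.

## 3. Background

**Gaussian decoder.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. Let $K\subset\mathbb R^n$ be compact and convex with nonempty interior, for example a cube of pixel values. The latent prior $\pi$ is a standard Gaussian of any positive dimension. A decoder is a measurable map $g$ from the latent space to $K$, with likelihood $\varphi(x-g(z))$.

The *image law* $\mu$ of $g$ is the law of $g(z)$ under $\pi$. Every member of the set $\mathcal P(K)$ of probability measures on $K$ is an image law. The model density and the true posterior are
$$r=\mu*\varphi,\qquad \rho_g(dz|x)=\frac{\varphi(x-g(z))}{r(x)}\,\pi(dz).$$

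**Evidence lower bound.** An encoder is any Markov kernel $q(dz|x)$. Its ELBO is
$$W(x)=\mathbb E_{q(z|x)}\log\varphi(x-g(z))-KL(q(\cdot|x)\Vert\pi)=\log r(x)-\kappa(x),$$
where $\kappa(x)=KL(q(\cdot|x)\Vert\rho_g(\cdot|x))\in[0,\infty]$. Inference is *exact* if $\kappa=0$ almost everywhere.

**The S-IntroVAE game.** Write $p$ for the data density, and fix $\alpha>0$. Following [4], the encoder and the decoder respectively maximize
$$L_E(q,g)=\int pW-\frac1\alpha\int re^{\alpha W},\qquad L_D(q,g)=\int(p+\gamma r)W.\tag{1}$$
A pair $(q,g)$ is an *$\varepsilon$-equilibrium* if neither player can gain more than $\varepsilon$ by deviating alone. It is an *equilibrium* if this holds with $\varepsilon=0$. All strategies in this paper are pure. For the present decoder class, the solution proposed in [4] minimizes
$$F_\gamma(\mu)=KL(p\Vert r)+\gamma H(r),\qquad H(r)=-\int r\log r,\tag{2}$$
over $\mathcal P(K)$.

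## 4. Equilibria with a Gaussian Decoder

We consider the case most favorable to the model.

**Assumption A.** The data density is $p=\mu_0*\varphi$, where the clean law $\mu_0\in\mathcal P(K)$ has a bounded Lebesgue density.

This assumption is in force in all theorems and lemmas. The functional $F_\gamma$ is continuous on the compact set $\mathcal P(K)$, so it has minimizers. At $\gamma=0$ the only minimizer is $\mu_0$. We write
$$D(\mu)=\text{the 1-Wasserstein distance between }\mu\text{ and }\mu_0,\qquad \Lambda=\frac{\log(1/\gamma)}{\log\log(1/\gamma)}.$$
Positive constants $c,C$ may depend on $n,K,\mu_0,\alpha$, but not on $\gamma$ or on the strategies.

### 4.1. Analysis

All proofs are in the Appendix. The first result needs no smallness condition, and so covers the value $\gamma=1$.

**Theorem 1.** *Let $\gamma>0$. Suppose that $\mu$ minimizes $F_\gamma$, or is the image law of an equilibrium with exact inference. Then $\operatorname{supp}\mu$ is contained in the union of $\partial K$ and the zero set of a nonzero real-analytic function on $\mathbb R^n$. In particular, $\mu_0(\operatorname{supp}\mu)=0$. If $n=1$, the support is finite.*

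Thus almost every clean image lies outside the support of the generator. Our main result quantifies the loss. Its lower bound covers all equilibria, whether or not inference is exact.

**Theorem 2.** *For all sufficiently small $\gamma>0$, the following hold.*

*(a) The image law of every equilibrium satisfies $D(\mu)\ge c/\Lambda$.*

*(b) If the image law of $g$ minimizes $F_\gamma$, then $(\rho_g,g)$ is an equilibrium and $D(\mu)\le C/\Lambda$. The Hellinger distance between $r$ and $p$ is at most $C\gamma$.*

*Moreover, for each fixed $\tau\in(0,1)$ and all sufficiently small $\gamma$, every equilibrium with exact inference satisfies*
$$\mu_0\{\theta:\operatorname{dist}(\theta,\operatorname{supp}\mu)\le\tau/\Lambda\}\le C\tau,\tag{3}$$
*with $C$ independent of $\tau$.*

The equilibrium of [4] is therefore optimal up to a constant factor. By (3), its error comes with holes around most of the clean data. In one dimension we can count the points that remain.

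**Theorem 3.** *Let $n=1$. As $\gamma\to0$, every minimizer $\mu$ of $F_\gamma$ satisfies*
$$|\operatorname{supp}\mu|=(1+o(1))\,\frac{\log(1/\gamma)}{\log\log(1/\gamma)}.$$
*Every equilibrium with exact inference generates at most $(4+o(1))\Lambda$ points.*

The leading constant depends neither on the clean law nor on the interval $K$.

One may suspect that these effects require an exactly solved game. The next theorem shows that polynomial accuracy already forces the logarithmic error, and identifies the exponent. Let $D^*(\gamma,\varepsilon)$ be the infimum of $D(\mu)$ over all $\varepsilon$-equilibria.

**Theorem 4.** *Fix $a>0$. As $\gamma\to0$,*
$$D^*(\gamma,\gamma^a)=\begin{cases}0\ \text{ for small }\gamma,&a<2,\\ \gamma^{(4-a)/2+o(1)},&2<a<4,\\ \Theta(1/\Lambda),&a>4.\end{cases}$$

Between accuracies $\gamma^2$ and $\gamma^4$, solving the game more precisely makes the best attainable image law worse.

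### 4.2. Scope

**The dimension in Theorem 1 cannot be lowered.** Let $K$ be a ball centered at the origin and let $\mu_0$ be rotation invariant. For small $\gamma$ there is an equilibrium with exact inference whose support contains a sphere of dimension $n-1$. We verify this at the end of the Appendix.

**Other variances.** If the data noise and the decoder both have variance $\sigma^2$, rescaling reduces to unit variance and multiplies the exponential term of $L_E$ by $\sigma^{-n\alpha}$. This affects only Lemma 8, whose proof applies whenever $2\pi\sigma^2>1$.

**Relation to the implemented algorithm.** Our results concern the game (1), which is the one analyzed in [4]. The implementation in [4] adds loss weights and stop-gradients, and we make no claim about its training dynamics. Theorems 2–4 are asymptotic at fixed dimension.

## 5. Conclusion

With a bounded Gaussian decoder and well-specified continuous data, the entropy term of S-IntroVAE is a small perturbation of the noisy density but a singular perturbation of the image law. The best Wasserstein guarantee for a pure equilibrium has order $\log\log(1/\gamma)/\log(1/\gamma)$, and the equilibrium found by Daniel and Tamar attains it. The dependence on dimension, the rate for unbounded decoders and the behavior at $a=4$ remain open.

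## References

[1] I. Athanasiadis, F. Lindsten, M. Felsberg. Prior learning in introspective VAEs. *TMLR*, 2025. arXiv:2408.13805.

[2] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* 14, 1961.

[3] Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 1973.

[4] T. Daniel, A. Tamar. Soft-IntroVAE: Analyzing and improving the introspective variational autoencoder. *CVPR*, 2021. arXiv:2012.13253.

[5] A. Dytso, S. Yagli, H. V. Poor, S. Shamai. The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points. *IEEE Trans. Inf. Theory* 66, 2020.

[6] Y. Han, Y. Shen, Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

[7] H. Huang, Z. Li, R. He, Z. Sun, T. Tan. IntroVAE: Introspective variational autoencoders for photographic image synthesis. *NeurIPS*, 2018.

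[8] H. Jiang. Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088, 2026.

[9] D. Kingma, M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.

[10] B. Lindsay. The geometry of mixture likelihoods: A general theory. *Ann. Statist.* 11, 1983.

[11] Y. Ma, Y. Wu, P. Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

[12] D. J. Newman, H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, Birkhäuser, 1964.

[13] Y. Polyanskiy, Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

[14] K. Rose. A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inf. Theory* 40, 1994.

[15] J. G. Smith. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control* 18, 1971.

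[16] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159, 1993.

[17] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.

## 6. Appendix: Theoretical Results

### 6.1. Preliminaries

Fix $M\ge1$ with $|\theta|\le M$ on $K$. For an entire function $f$, let $\|f\|_s$ be its supremum on the polydisc $\{\theta\in\mathbb C^n:\max_i|\theta_i|\le s\}$. Polydisc radii in this notation are constants. Terms $o(1)$ refer to $\gamma\to0$ and are uniform in the strategies. By Stirling's formula, for fixed $t>0$,
$$m=\lceil 2t\Lambda\rceil\quad\Longrightarrow\quad\sqrt{m!}=\gamma^{-t+o(1)},\qquad C^m=\gamma^{o(1)}.\tag{4}$$

**Polynomials.** We use three published results. Here $m\ge1$, and $Q$ is a real polynomial of total degree at most $m$.

* *Remez inequality* [3]. If $V$ is a convex body and $S\subset V$ has positive volume, then $\sup_V|Q|\le(4n|V|/|S|)^m\sup_S|Q|$.
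* *Tube bound* [16]. If $Q\ne0$, the points of $K$ within distance $\delta$ of $\{Q=0\}$ have volume at most $Cm\delta$.
* *Jackson's theorem* [12]. Every 1-Lipschitz function on $[-M,M]^n$ is uniformly within $C/m$ of a polynomial of degree at most $m$.

The set $\{\theta\in K:|Q|\le2\|Q\|_{L^2(\mu_0)}\}$ has $\mu_0$-mass at least $3/4$, and hence volume at least $c$. Apply the Remez inequality on $[-M,M]^n$ and expand $Q$ in Chebyshev polynomials. This shows that
$$\|Q\|_{L^2(\mu_0)},\quad\sup_K|Q|,\quad\|Q\|_s,\quad\max|\text{coefficients of }Q|\quad\text{agree up to factors }C^m.\tag{5}$$

If an entire function satisfies $|f(\theta)|\le\beta e^{C|\theta|^2}$, Cauchy's estimate at radius $\sqrt k$ bounds its Taylor coefficients of degree $k\ge1$ by $\beta C^k/\sqrt{k!}$. Its Taylor polynomial $f_{\le m}$ therefore satisfies
$$\|f-f_{\le m}\|_s\le\beta C^m/\sqrt{m!}.\tag{6}$$

**The Gaussian transform.** For $f\in L^2(\varphi)$ and $\theta\in\mathbb C^n$, let
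$$Tf(\theta)=\int f(x)e^{\theta\cdot x-\theta\cdot\theta/2}\varphi(x)\,dx.$$
This is the Segal–Bargmann transform [2], and it equals $f*\varphi$ on $\mathbb R^n$. The function $Tf$ is entire, with $|Tf(\theta)|\le\|f\|_{L^2(\varphi)}e^{|\theta|^2/2}$.

Let $e_j$, $j\in\mathbb N^n$, be the orthonormal Hermite polynomials, defined by
$$e^{\theta\cdot x-\theta\cdot\theta/2}=\sum_je_j(x)\frac{\theta^j}{\sqrt{j!}}.$$
Then $Te_j=\theta^j/\sqrt{j!}$, so $T$ is injective. Cauchy's estimate in $\theta$ at radius $\sqrt{|j|}$ gives $\|e_j\|_s\le C^{|j|}$. We also use $n^{-|j|}|j|!\le j!\le|j|!$.

**The potential.** For $\mu\in\mathcal P(K)$, put
$$R(x)=\frac{r(x)}{\varphi(x)}=\int e^{y\cdot x-|y|^2/2}\mu(dy),\qquad P=\frac p\varphi.$$
Both functions are entire. Call a function on $\mathbb R^n$ *moderate* if its modulus is at most $e^{C(1+|x|)}$, uniformly in $\mu$. The functions $P^{\pm1}$, $R^{\pm1}$, $\log r$ and their gradients are moderate. So are $\varphi(x-\theta)/\varphi(x)$ and its first two $\theta$-derivatives, uniformly in $\theta\in K$. These bounds justify the differentiations under the integral below. Define
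$$u=\frac pr+\gamma\log r,\qquad U=Tu,\qquad A(\mu)=\max_i\|\partial_iU\|_{2M+1}.$$
Then $\nabla U=T\nabla u$, and for $\gamma\le1$,
$$|\nabla U(\theta)|\le Ce^{|\theta|^2/2}\qquad(\theta\in\mathbb C^n).\tag{7}$$

The derivative of $F_\gamma$ at $\mu$, along a feasible signed measure $\nu$ of total mass zero, is $-\int U\,d\nu$. At a minimizer, the choice $\nu=\delta_\theta-\mu$ gives $U(\theta)\le\int U\,d\mu$ for all $\theta\in K$. Hence
$$\mu\text{ minimizes }F_\gamma\quad\Longrightarrow\quad U=\max_KU\ \text{ on }\operatorname{supp}\mu.\tag{8}$$

### 6.2. The size of the potential

**Lemma 5.** *Suppose $F_\gamma(\mu)\le F_\gamma(\mu_0)$. Then $\|\sqrt p-\sqrt r\|_{L^2}\le C\gamma$, and every polynomial $Q$ of degree at most $m$ satisfies*
$$\Big|\int Q\,d(\mu-\mu_0)\Big|\le\gamma C^m\sqrt{m!}\,\sup_K|Q|.\tag{9}$$
*For small $\gamma$ we also have $D(\mu)\le C/\Lambda$ and*
$$|U(\theta)-1|\le\gamma^{1-o(1)}e^{C|\theta|^2}\qquad(\theta\in\mathbb C^n).\tag{10}$$

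*Proof.* The hypothesis rearranges to
$$(1+\gamma)KL(p\Vert r)\le\gamma\int(r-p)\log r.$$
Let $\eta=\|\sqrt p-\sqrt r\|_{L^2}$. We have $\eta^2\le KL(p\Vert r)$, and the right side above is at most $C\gamma\eta$ by Cauchy–Schwarz. Thus $\eta\le C\gamma$.

The Hermite coefficients of $R-P$ are
$$c_j=\int e_j(r-p)=\frac1{\sqrt{j!}}\int\theta^j\,d(\mu-\mu_0),\qquad c_0=0.$$
In one dimension, the binomial formula for Hermite polynomials gives
$$\int e_k(x)^2\varphi(x-\theta)\,dx=\sum_{l=0}^k\binom kl^2\frac{l!}{k!}\,\theta^{2(k-l)}\le(1+\theta^2)^k.$$
Taking products over coordinates and using Cauchy–Schwarz,
$$|c_j|\le\eta\Big(2\int e_j^2(p+r)\Big)^{1/2}\le\gamma C^{|j|}.$$
Together with (5), this proves (9).

By Kantorovich duality, Jackson's theorem and (9), we have $D(\mu)\le C/m+\gamma C^m\sqrt{m!}$. Take $m=\lceil\Lambda\rceil$. By (4) the second term is $\gamma^{1/2-o(1)}$, so $D(\mu)\le C/\Lambda$.

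We also have $|c_j|\le2M^{|j|}/\sqrt{j!}$. Use this bound for $|j|>\lceil2\Lambda\rceil$ and the previous one otherwise. By (4), $\|R-P\|_{L^2(\varphi)}\le\gamma^{1-o(1)}$. Finally,
$$U-1=T\big((P-R)/R\big)+\gamma T(\log r).$$
Since $1/R$ and $\log r$ are moderate, Cauchy–Schwarz gives (10). ∎

The next lemma is the main step. It assumes no optimality of $\mu$.

**Lemma 6.** *(a) For any $\gamma>0$, if $U$ is constant, then $\mu$ is a point mass.*

*(b) Fix $b\in[0,1)$. If $D(\mu)\le2M\gamma^b$, then $A(\mu)\ge\gamma^{2-b+o(1)}$. In particular, $A(\mu)\ge\gamma^{2+o(1)}$ for all $\mu\in\mathcal P(K)$.*

*Proof.* Clearing denominators in $\nabla u$ gives the entire vector field
$$G=R^2\nabla u=R\nabla P-P\nabla R+\gamma(R\nabla R-xR^2).$$
Restrict $P$, $R$ and $G_1$ to the complex line $x=(w,0,\dots,0)$. Let $\Gamma$ be a circle in this line that avoids the zeros of $R$ and encloses $N$ of them, counted with multiplicity. Then
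$$\oint_\Gamma\frac{G_1}{R^2}\,dw=\oint_\Gamma\Big[\Big(\frac PR\Big)'+\gamma\frac{R'}R-\gamma w\Big]dw=2\pi i\gamma N.\tag{11}$$

On this line $R$ has exponential type. If it has no zero there, Hadamard's factorization gives $R=e^{c_0+c_1w}$. Now $(\log R)''(0)$ is the variance of $y_1$ under the probability measure proportional to $e^{-|y|^2/2}\mu(dy)$. So $R$ has a zero on the line unless $y_1$ is $\mu$-almost surely constant.

If $U$ is constant, then $\nabla u=0$ by injectivity of $T$, and so $G\equiv0$. By (11), $R$ has no zero on the line. The same argument applies to each coordinate, which proves (a).

We prove (b) in three steps.

*Step 1: there is a constant $s$ such that $\max_i\|G_i\|_s\ge c\gamma$ for all $\mu$ and all small $\gamma$.*

Since $\mu_0$ has a density, $P$ has a zero on the line. Fix a circle $\Gamma$ around it on which $P\ne0$. There is $\delta_0>0$ such that $D(\mu)\le\delta_0$ implies $|R-P|\le|P|/2$ on $\Gamma$. Then $|R|\ge c$ on $\Gamma$, and $N\ge1$ by Rouché's theorem. Equation (11) gives $\max_\Gamma|G_1|\ge c\gamma$.

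On the compact set $\{\mu:D(\mu)\ge\delta_0\}$, the supremum of $|R\nabla P-P\nabla R|$ over the unit polydisc is continuous in $\mu$. It is also positive. Otherwise $p/r$ would be constant, which forces $r=p$ and $\mu=\mu_0$. On this set, therefore, $\max_i\|G_i\|_1\ge c-C\gamma$. This completes Step 1.

*Step 2: two bounds on $TG$.*

For real $y$ and moderate $f$,
$$T(e^{y\cdot x}f)(\theta)=e^{y\cdot\theta+|y|^2/2}\,Tf(\theta+y).$$
Put $E=e^{(y+y')\cdot\theta+y\cdot y'}$. Applying this identity to $G=R^2\nabla u$ gives
$$TG(\theta)=\iint E\;\nabla U(\theta+y+y')\,\mu(dy)\mu(dy').$$
Hence $\|TG_i\|_1\le CA(\mu)$.

Applying it instead to the expanded formula for $G$ gives
$$TG(\theta)=\iint(y'-y)E\;\mu(dy)(\mu_0-\mu)(dy')-\gamma\iint(\theta+y)E\;\mu(dy)\mu(dy').$$
Here we subtracted $\iint(y'-y)E\,d\mu\,d\mu$, which vanishes by antisymmetry. The first integrand is Lipschitz in $y'\in K$ with constant $e^{C(1+|\theta|)}$. Hence
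$$|TG(\theta)|\le(D(\mu)+\gamma)\,e^{C(1+|\theta|)}\qquad(\theta\in\mathbb C^n).$$

*Step 3: inverting $T$.*

Write $TG_i=\sum_jt_j\theta^j$. Cauchy's estimates at radius $1$ and at radius $|j|\ge1$ give
$$|t_j|\le CA(\mu),\qquad|t_j|\le(D(\mu)+\gamma)\,\frac{C^{|j|}}{|j|!}.$$
The Hermite expansion of $G_i$ is $\sum_jt_j\sqrt{j!}\,e_j$. By the second estimate it converges uniformly on every polydisc. It equals $G_i$ on $\mathbb R^n$, and therefore on $\mathbb C^n$. Use the first estimate for $|j|\le m$ and the second for $|j|>m$. With Step 1, we obtain for every $m\ge1$
$$c\gamma\le A(\mu)\,C^m\sqrt{m!}+(D(\mu)+\gamma)\,\frac{C^m}{\sqrt{m!}}.$$

Fix $t>1-b$ and take $m=\lceil2t\Lambda\rceil$. By (4), the last term is at most $\gamma^{b+t-o(1)}=o(\gamma)$. Thus $A(\mu)\ge\gamma^{1+t+o(1)}$. Since $t>1-b$ was arbitrary, (b) follows. The hypothesis with $b=0$ always holds, because $K$ has diameter at most $2M$. ∎

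We next transfer this bound from a complex polydisc to most real points.

**Lemma 7.** *Fix $\tau\in(0,1)$. For small $\gamma$ and every $\mu\in\mathcal P(K)$, there is a closed set $S\subset K$ such that*
$$|\nabla U|\ge A(\mu)\gamma^{o(1)}>0\ \text{ on }K\setminus S,\qquad\mu_0\{\operatorname{dist}(\cdot,S)\le\tau/\Lambda\}\le C\tau,$$
*where $C$ does not depend on $\tau$.*

*Proof.* Choose $i$ with $\|\partial_iU\|_{2M+1}=A(\mu)$. Let $Q$ be the Taylor polynomial of $\partial_iU$ of degree $m=\lceil6\Lambda\rceil$. By (4), (6), (7) and Lemma 6,
$$\|\partial_iU-Q\|_{2M+1}\le\gamma^{3-o(1)}\le A(\mu)\gamma^{1-o(1)}.$$
By (5), $\sup_K|Q|\ge A(\mu)C^{-m}$. Set
$$\lambda=(\tau/4n)^m\sup_K|Q|,\qquad S=\{\theta\in K:|Q(\theta)|\le\lambda\}.$$
Then $\lambda\ge A(\mu)\gamma^{o(1)}$, and $|\partial_iU|\ge\lambda/2$ on $K\setminus S$ for small $\gamma$.

The Remez inequality gives $|S|\le\tau|K|$. A point of $K\setminus S$ within $\tau/\Lambda$ of $S$ is within that distance of the zero set of the nonzero polynomial $Q^2-\lambda^2$. By the tube bound, such points have volume at most $Cm\tau/\Lambda\le C\tau$. The claim follows because $\mu_0$ has a bounded density. ∎

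### 6.3. The two players

The encoder computation below is that of [4]. We verify its closeness assumption in our setting, with room to spare.

**Lemma 8.** *There is $\delta_1>0$ with the following property. If $D(\mu)\le\delta_1$, then $\rho_g$ is a best response to $g$, and every $\varepsilon$-best response satisfies $\int p\kappa\le C\varepsilon$.*

*Proof.* The ratio $r^{\alpha+1}/p=\varphi^\alpha R^{\alpha+1}/P$ is at most $1/2$ outside a fixed ball, uniformly in $\mu$. Inside that ball, $r/p\le1+CD(\mu)$ and $r^\alpha\le(2\pi)^{-n\alpha/2}<1$. For small $\delta_1$ we thus have $r^{\alpha+1}\le(1-c)p$ everywhere. Since $1-e^{-\alpha\kappa}\le\alpha\kappa$,
$$L_E(\rho_g,g)-L_E(q,g)=\int\Big[p\kappa-\frac{r^{\alpha+1}}\alpha(1-e^{-\alpha\kappa})\Big]\ge c\int p\kappa.\qquad∎$$

Now let the decoder move from $g$ to another decoder $g+v$, with model density $r'$. For a fixed encoder $q$, the ELBO changes by
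$$\Delta_q(x)=\mathbb E_{q(z|x)}\big[v\cdot(x-g)-\tfrac12|v|^2\big].$$
Whenever the integrals are finite, the decoder's gain is
$$J_q(v)=\int(p+\gamma r')\Delta_q+\gamma\int(r'-r)(\log r-\kappa).\tag{12}$$
Below, $\mathbb E$ without a subscript is over $z\sim\pi$.

**Lemma 9.** *For every $\gamma>0$,*
$$\big|J_{\rho_g}(v)-\mathbb E[v\cdot\nabla U(g)]\big|\le C(1+\gamma)\,\mathbb E|v|^2.\tag{13}$$
*For small $\gamma$,*
$$J_{\rho_g}(v)\le\mathbb E[v\cdot\nabla U(g)]-c\,\mathbb E|v|^2\le C\sup_K|\nabla U|^2.\tag{14}$$

*Proof.* Here $\kappa=0$. Write $\Delta=\Delta_{\rho_g}$ and split (12) into three terms. By the formula for $\rho_g$,
$$\int(p+\gamma r)\Delta=\mathbb E\big[v\cdot\nabla T(p/r)(g)\big]-\tfrac12\mathbb E\big[|v|^2\big(T(p/r)(g)+\gamma\big)\big].$$
By Taylor's theorem on the convex set $K$,
$$\gamma\int(r'-r)\log r=\gamma\,\mathbb E\big[v\cdot\nabla T(\log r)(g)\big]+O(\gamma\,\mathbb E|v|^2).$$
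Both $|r'-r|/\varphi$ and $|\Delta|$ are at most $\mathbb E|v|$ times a moderate function. Hence $\gamma\int(r'-r)\Delta=O(\gamma\,\mathbb E|v|^2)$.

Since $p/r$ and $r/p$ are moderate, $c\le T(p/r)\le C$ on $K$. Adding the three terms proves (13) and the first inequality of (14). The second follows by completing the square. ∎

An approximately optimal encoder may behave badly in the tails of the data. To control this, we move only outputs that lie well inside the data.

The boundary of a convex set is null, so $\operatorname{supp}\mu_0$ has a point in the interior of its convex hull. Fix an open ball $B$ centered at this point, such that the closure of the doubled ball $2B$ also lies in that interior. Then $\mu_0(B)>0$ and $2B\subset K$. Moreover,
$$(1+|x|)\,\varphi(x-\theta)\le Cp(x)\qquad(\theta\in2B,\ x\in\mathbb R^n).\tag{15}$$
To see this, choose $\eta>0$ and finitely many points $y_l\in\operatorname{supp}\mu_0$ whose convex hull contains the $2\eta$-neighborhood of $2B$. Each ball of radius $\eta$ about a point $y_l$ has positive $\mu_0$-mass. Therefore
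$$P(x)\ge c\max_le^{y_l\cdot x-\eta|x|}\ge ce^{\theta\cdot x+\eta|x|},$$
which gives (15).

**Lemma 10.** *There is $c_1>0$ such that, for small $\gamma$ and small $\varepsilon\ge0$, every $\varepsilon$-equilibrium with $D(\mu)\le c_1/\Lambda$ satisfies*
$$A(\mu)\le\gamma^{-o(1)}\sqrt\varepsilon.$$

*Proof.* By Lemma 8, $\int p\kappa\le C\varepsilon$. By (15), the constant decoder at the center of $B$ has a finite payoff against $q$. The equilibrium condition then implies that $L_D(q,g)$ is finite.

Let $t>0$ be at most the radius of $B$. Put $v=t\,\nabla U(g)/|\nabla U(g)|$ where $g\in B$ and $\nabla U(g)\ne0$, and $v=0$ elsewhere. By (15), $|r'-r|\le Ctp$. Thus (12) applies, and $\int|r'-r|\kappa\le Ct\varepsilon$.

Pinsker's inequality gives $|\Delta_q-\Delta_{\rho_g}|\le Ct(1+|x|)\sqrt\kappa$. By Cauchy–Schwarz,
$$\int(p+\gamma r')|\Delta_q-\Delta_{\rho_g}|\le Ct\Big(\int p\kappa\Big)^{1/2}\Big(\int\frac{(p+\gamma r')^2(1+|x|)^2}{p}\Big)^{1/2}\le Ct\sqrt\varepsilon.$$
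The last integral is bounded because its integrand is $\varphi$ times a moderate function. Combining these bounds with (13),
$$\varepsilon\ge J_q(v)\ge t\int_B|\nabla U|\,d\mu-Ct^2-Ct\sqrt\varepsilon.$$
Take $t=\sqrt\varepsilon$, or let $t\downarrow0$ if $\varepsilon=0$. This gives
$$\int_B|\nabla U|\,d\mu\le C\sqrt\varepsilon.\tag{16}$$

Let $S$ be the set from Lemma 7. The function
$$\psi=\min\{1,(\Lambda/\tau)\operatorname{dist}(\cdot,S\cup B^c)\}$$
is $(\Lambda/\tau)$-Lipschitz and vanishes outside $B\setminus S$. Hence
$$\mu(B\setminus S)\ge\int\psi\,d\mu_0-\frac{\Lambda D(\mu)}\tau\ge\mu_0(B)-C\tau-o(1)-\frac{c_1}\tau.$$
Choose first $\tau$ and then $c_1$ so that the right side is at least $\mu_0(B)/2$ for small $\gamma$. The left side of (16) is then at least $A(\mu)\gamma^{o(1)}$. ∎

### 6.4. Proofs of the theorems

**Proof of Theorem 1.** We first show that
$$\nabla U=0\quad\text{on }\operatorname{supp}\mu\cap\operatorname{int}K.\tag{17}$$
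For a minimizer, this follows from (8). For an equilibrium with exact inference, let $V$ be a closed ball in $\operatorname{int}K$, and use $v=t\,\mathbf 1_V(g)\nabla U(g)$ in (13). Letting $t\downarrow0$ gives $\int_V|\nabla U|^2d\mu=0$. Continuity of $\nabla U$ gives (17).

If $U$ is not constant, some $\partial_iU$ is a nonzero real-analytic function, and it vanishes on $\operatorname{supp}\mu\setminus\partial K$. If $U$ is constant, then $\mu=\delta_y$ by Lemma 6(a), and we use the function $|\theta-y|^2$. The zero set of a nonzero real-analytic function on $\mathbb R^n$ is Lebesgue null. When $n=1$, it meets $K$ in a finite set. ∎

**Proof of Theorem 2.** (a) An equilibrium with $D(\mu)\le c_1/\Lambda$ would have $A(\mu)=0$ by Lemma 10. This contradicts Lemma 6(b).

(b) Lemma 5 gives both distance bounds. Lemma 8 then shows that $\rho_g$ is a best response. By (8) and convexity of $K$, every decoder deviation has $v\cdot\nabla U(g)\le0$ almost surely. By (14), none is profitable.

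For (3), Lemma 7 and (17) give $\operatorname{supp}\mu\subset S\cup\partial K$. The $\tau/\Lambda$-neighborhood of $S$ has $\mu_0$-mass at most $C\tau$, and that of $\partial K$ has mass $o(1)$. ∎

**Proof of Theorem 3.** Let $\mu$ be a minimizer. By Theorem 1 its support consists of finitely many points $\theta_1<\dots<\theta_N$.

*Lower bound.* The polynomial $Q=\prod_i(\theta-\theta_i)$ is monic and vanishes on the support. By (5), and by (9) applied to $Q^2$,
$$C^{-N}\le\int Q^2d\mu_0\le\gamma C^N\sqrt{(2N)!}.$$
If $N\le t\Lambda$ for a fixed $t<1$, then (4) gives $1\le\gamma^{1-t-o(1)}$, which is false for small $\gamma$. Hence $N\ge(1-o(1))\Lambda$.

*Upper bound.* Let $Z$ be the number of zeros of $U'$ in $K$. By Lemma 6, there is $w\in\mathbb C$ with $|w|\le2M+1$ and $|U'(w)|\ge\gamma^{2+o(1)}$. On the circle of radius $\sqrt\Lambda$ about $w$, (10) and Cauchy's estimate give
$$|U'|\le\gamma^{1-o(1)}e^{C\Lambda}=\gamma^{1-o(1)}.$$
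Every point of $K$ is within $3M+1$ of $w$, so Jensen's formula yields
$$Z\log\frac{\sqrt\Lambda}{3M+1}\le(1+o(1))\log\frac1\gamma.$$
Thus $Z\le(2+o(1))\Lambda$.

By (8), all the $\theta_i$ maximize $U$ on $K$. At least $N-2$ of them are interior points, and so are zeros of $U'$. Rolle's theorem gives $N-1$ further zeros strictly between consecutive support points. Therefore $2N-3\le Z$, and $N\le(1+o(1))\Lambda$.

For any equilibrium with exact inference, use (7) in place of (10). The bound on the circle becomes $\gamma^{-o(1)}$, so $Z\le(4+o(1))\Lambda$. By (17), the support has at most $Z+2$ points. ∎

**Proof of Theorem 4.**

*The case $a<2$.* Take a decoder with $\mu=\mu_0$, and take $q=\rho_g$. Then $U=1+\gamma T(\log p)$. By Lemma 8 and (14), this pair is a $C\gamma^2$-equilibrium.

*The case $a>4$.* If a $\gamma^a$-equilibrium had $D(\mu)\le c_1/\Lambda$, Lemmas 6 and 10 would give
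$$\gamma^{2+o(1)}\le A(\mu)\le\gamma^{a/2-o(1)},$$
which is false for small $\gamma$. The matching upper bound is Theorem 2(b).

*The case $2<a<4$, lower bound.* Fix $b$ with $(4-a)/2<b<1$. If a $\gamma^a$-equilibrium had $D(\mu)\le\gamma^b$, the same two lemmas would give $\gamma^{2-b+o(1)}\le\gamma^{a/2-o(1)}$. This is false for small $\gamma$, since $2-b<a/2$. Now let $b\downarrow(4-a)/2$.

*The case $2<a<4$, upper bound.* Fix $t$ with $(a-2)/2<t<1$, and let $m=\lceil2t\Lambda\rceil$. Let $\mathcal V$ be the space of polynomials of degree at most $m$ with $\mu_0$-mean zero. Minimize $F_\gamma$ over the compact family
$$\{(1+f)\mu_0:\ f\in\mathcal V,\ \sup_K|f|\le1\},$$
and let $\mu=(1+f)\mu_0$ be a minimizer. The family contains $\mu_0$, so Lemma 5 applies. By (5) and (9),
$$C^{-m}\sup_K|f|^2\le\int f^2d\mu_0=\int f\,d(\mu-\mu_0)\le\gamma C^m\sqrt{m!}\,\sup_K|f|.$$
Hence $\sup_K|f|\le\gamma^{1-t-o(1)}$, and so $D(\mu)\le\gamma^{1-t-o(1)}$.

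The constraint $\sup_K|f|\le1$ is therefore inactive. By the first-order condition, $U$ is orthogonal to $\mathcal V$ in $L^2(\mu_0)$. Let $Q=U_{\le m}$. By (6) and (10),
$$\beta:=\|U-Q\|_{M+1}\le\gamma^{1+t-o(1)}.$$
For $\bar Q=Q-\int Q\,d\mu_0\in\mathcal V$, orthogonality gives
$$\int\bar Q^2d\mu_0=\int\bar Q\,(Q-U)\,d\mu_0\le\beta\,\|\bar Q\|_{L^2(\mu_0)}.$$
By (5), $\|\bar Q\|_{M+1}\le C^m\beta$. So $U$ is within $\gamma^{1+t-o(1)}$ of a constant on this polydisc. Cauchy's estimate gives $\sup_K|\nabla U|\le\gamma^{1+t-o(1)}$.

Take any decoder $g$ with image law $\mu$. By Lemma 8 and (14), the pair $(\rho_g,g)$ is a $\gamma^{2+2t-o(1)}$-equilibrium. Since $2+2t>a$, it is a $\gamma^a$-equilibrium for small $\gamma$. Letting $t\downarrow(a-2)/2$ completes the proof. ∎

**The example of Section 4.2.** Minimize $F_\gamma$ over the rotation-invariant laws on the ball $K$. The potential $U$ is then rotation invariant. The proof of (8), with uniform laws on spheres in place of point masses, shows that $U$ attains its maximum over $K$ throughout the support.

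Since $\mu_0$ is rotation invariant, Lemma 5 applies. The proof of Theorem 2(b) then gives an equilibrium with exact inference for small $\gamma$. Because $D(\mu)\to0$, its image law is not $\delta_0$. Its support therefore contains a sphere of positive radius. ∎
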